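# A Sharp Determinant Floor for the $L_1$-Penalized Gaussian BEKK(1,1) Likelihood in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood theory for BEKK models keeps the determinant of the intercept matrix above a constant $C_0>0$. We determine how far this floor can be lowered. Without it, the $L_1$-penalized Gaussian likelihood of $n\ge2$ series with a joint density is almost surely unbounded, for every sample size $T$ and every tuning parameter $\lambda$. For the remaining results, $n$ is fixed, the data follow a covariance-stationary Gaussian BEKK(1,1) model with a nonsingular ARCH matrix and the usual sign restrictions, and the likelihood recursion starts from a fixed positive definite matrix. Let $C_0=T^{-\gamma T}$ and $\lambda=o(T^{-1/2}\log^2T)$, which includes $\lambda=0$. The global maximizer is consistent if $0<\gamma<1/(n-1)$, whereas every near-maximizer has an asymptotically singular intercept if $\gamma>1/(n-1)$. For general $\lambda\to0$, the critical order of $\log(1/C_0)$ is $T\log T+(T^4\lambda^2/\log T)^{1/3}$. The floor can be replaced by multiplying the likelihood by the determinant of the intercept raised to a fixed power $\kappa/2$; this gives a consistent global maximizer if and only if $\kappa\ge n-1$. No compactness of the parameter space is assumed.

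**Keywords:** BEKK representation; global maximizer; multivariate GARCH; penalized likelihood; unbounded likelihood

## 1. Introduction

Multivariate volatility models are usually fitted by maximizing a Gaussian likelihood that is not concave. For the Baba–Engle–Kraft–Kroner (BEKK) model, Yao et al. (2024) add an $L_1$ penalty and define the penalized quasi-maximum likelihood (PQML) estimator as a global maximizer. Their main theorem, however, asserts the existence of a well-behaved *local* maximizer. Their Condition 1 does not bound the parameters. It requires stationarity and a floor $\det(C'C)\ge C_0$ on the intercept. This leaves two questions: is the global maximizer consistent, and how much of the floor is needed?

In this paper, we answer both questions for a fixed number $n\ge2$ of assets. We consider covariance-stationary Gaussian BEKK(1,1) data with a nonsingular ARCH matrix and the usual sign restrictions, a positive definite initial matrix, and $\lambda\to0$.

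First, the floor cannot simply be removed. An explicit bounded family of stationary parameters drives the penalized likelihood to infinity, however long the sample is (Theorem 1).

Second, the floor can be extremely small, and we locate the transition (Theorem 2). For $\lambda=o(T^{-1/2}\log^2T)$, it occurs at
$$\log(1/C_0)\sim\frac{T\log T}{n-1},$$
with a constant that does not depend on the true parameter. For the choices $\lambda=T^{-\alpha}$, $0<\alpha<1/2$, of the kind considered by Yao et al. (2024), it occurs at the order $T^{(4-2\alpha)/3}(\log T)^{-1/3}$. On the safe side, every global maximizer has error $O_p(\lambda+\sqrt{\log T/T})$, with only second moments of the returns required.

Third, a log-determinant term can replace the floor, and the smallest weight that works is exactly $n-1$ (Theorem 3).

The threshold comes from a balance. A nearly singular intercept can fit $n-1$ observations almost perfectly, which reduces minus twice the log-likelihood by $(n-1)\log(1/C_0)$. In return, the fitted variance of one portfolio becomes essentially the square of a single linear function of the previous return. This function is occasionally close to zero, and the resulting cost is about $T\log T$, or more under a strong penalty. The main work is to show that no other parameter obtains a better balance, even when the GARCH term carries a singularity forward in time.

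Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Literature Review

The BEKK model is due to Engle and Kroner (1995). Building on Jeantheau (1998), Comte and Lieberman (2003) proved consistency of its quasi-likelihood estimator on a compact parameter space with a fixed determinant floor. Hafner and Preminger (2009) also work on a compact space. Avarucci et al. (2013) showed that the *expected* log-likelihood of a BEKK–ARCH model is unbounded away from the truth when the returns have infinite variance. That is a different phenomenon from the unboundedness of the sample likelihood studied here.

The $L_1$-penalized BEKK likelihood is used by Dhaene et al. (2022) and Yao et al. (2024). Chen et al. (2025) avoid the likelihood and obtain minimax rates for a regularized least squares estimator of BEKK–ARCH models. To our knowledge, neither the singularities below nor a vanishing determinant floor have been analyzed for BEKK models.

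The closest results concern mixtures, whose likelihood has long been known to be unbounded (Kiefer and Wolfowitz 1956). Tanaka and Takemura (2006) proved consistency for location–scale mixtures when the scales are at least $\exp(-T^d)$, $0<d<1$. Ciuperca et al. (2003) and Chen and Tan (2009) restore consistency by penalizing small variances or determinants. The ideas of a shrinking floor, of a determinant penalty, and of counting the observations that a degenerate component can fit come from this literature. The BEKK problem differs in that the fitted covariances are recursive and depend on the data.

We also use two standard devices: bounding likelihood ratios on a net through the Hellinger affinity (Barron and Cover 1991; Wong and Shen 1995), and the logarithmic potential of exponential weighting (Cesa-Bianchi and Lugosi 2006).

## 3. The BEKK Representation with $L_1$ Regularization and a Determinant Floor

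We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. Let $[x]_+=\max(x,0)$ and $\log_+x=[\log x]_+$. The abbreviation w.h.p. means with probability tending to one as $T\to\infty$. The positive constants $c$ and $M$ may change from line to line. They may depend on the true model and on quantities declared fixed, but not on $T$, $\lambda$, or the candidate parameter $\theta$.

### 3.1. The BEKK(1,1) Representation

Let $\theta\in\mathbb R^p$, $p=2n^2+n(n+1)/2$, collect the entries of two $n\times n$ matrices $A,B$ and an upper triangular matrix $C$. Put $\Omega=C'C$. The parameter space $\Theta$ consists of all $\theta$ such that $C$ has a positive diagonal, $A_{11}\ge0$, $B_{11}\ge0$, and the map $X\mapsto AXA'+BXB'$ on symmetric matrices has spectral radius less than one. This set is unbounded. By continuity, requiring $A_{11},B_{11}>0$ would change none of the suprema below.

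With $\mathcal F_t$ denoting the information up to time $t$, the true model is
$$r_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t^0),\qquad \Sigma_t^0=\Omega^0+A^0r_{t-1}r_{t-1}'A^{0\prime}+B^0\Sigma_{t-1}^0B^{0\prime}.\tag{1}$$

**Condition 1 (Stationarity).** *The dimension $n\ge2$ and the parameter $\theta^0\in\Theta$ are fixed. The process $(r_t,\Sigma_t^0)_{t\in\mathbb Z}$ is a strictly stationary and ergodic solution of (1) with $E\|r_t\|^2<\infty$.*

Such a solution exists for every $\theta^0\in\Theta$ (Boussama et al. 2011).

**Condition 2 (Identification).** *The matrix $A^0$ is nonsingular, $A^0_{11}>0$, and $B^0_{11}>0$.*

### 3.2. Penalized Likelihood Function

We observe $r_0,\dots,r_T$. Fix a nonrandom matrix $\Sigma_*\succ0$ and define
$$\Sigma_0(\theta)=\Sigma_*,\qquad \Sigma_t(\theta)=\Omega+Ar_{t-1}r_{t-1}'A'+B\Sigma_{t-1}(\theta)B'.\tag{2}$$
Let $\ell(\Sigma,r)=\log\det\Sigma+r'\Sigma^{-1}r$, and write $\ell_t(\theta)=\ell(\Sigma_t(\theta),r_t)$ and $\ell_t^0=\ell(\Sigma_t^0,r_t)$. The penalized quasi-likelihood is
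$$Q_T(\theta)=-\frac1{2T}\sum_{t=1}^T\ell_t(\theta)-\lambda\|\theta\|_1,\qquad\lambda\ge0.$$
Maximizing $Q_T$ is the same as minimizing
$$\Delta_\lambda(\theta)=\sum_{t=1}^T\{\ell_t(\theta)-\ell_t^0\}+2T\lambda\|\theta\|_1 .$$

### 3.3. The Determinant Floor

Let $\Theta(C_0)=\{\theta\in\Theta:\det\Omega\ge C_0\}$. In asymptotic statements, $\lambda$ and $C_0$ are nonrandom and may depend on $T$. We use the quantities
$$g(\theta)=\log_+\frac1{\det\Omega},\qquad \psi(\theta)=\log(1+\|\theta-\theta^0\|^2),\qquad U_T=\Big(\frac{T^4\lambda^2}{\log T}\Big)^{1/3}.$$

**Definition 1.** *An estimator defined by maximization is* globally consistent *if, for some constant $M$, w.h.p. a global maximizer exists and every global maximizer $\widehat\theta$ satisfies*
$$\|\widehat\theta-\theta^0\|\le M\big(\lambda+\sqrt{\log T/T}\big).\tag{3}$$
*The PQML estimator on $\Theta(C_0)$* collapses *if w.h.p. every $\theta\in\Theta(C_0)$ with $Q_T(\theta)\ge\sup_{\Theta(C_0)}Q_T-1$ satisfies $\det\Omega<T^{-T/n}$.*

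The last supremum is finite, because $\det\Sigma_t(\theta)\ge C_0$ for $t\ge1$.

## 4. Properties of the Global PQML Estimator

### 4.1. Unboundedness of the Likelihood

Suppose that $T\ge n-1$ and that any $n$ of the observations are linearly independent. Choose a block $r_b,\dots,r_{b+n-1}$, and let $a$ and $v$ be unit vectors with
$$a\perp r_b,\dots,r_{b+n-2},\qquad v\perp r_{b+1},\dots,r_{b+n-1}.\tag{4}$$
Linear independence gives $a\ne\pm v$. It also gives $a'r_{t-1}\ne0$ for $t\notin\mathcal I:=\{b+1,\dots,b+n-1\}$. We may therefore define
$$u=\frac{v-(a'v)a}{1-(a'v)^2},\qquad W=\sum_{1\le t\le T,\ t\notin\mathcal I}\frac{\|r_t\|^2}{(a'r_{t-1})^2}.$$
For $s>0$ and $0<\varepsilon\le1$, let $\theta_{s,\varepsilon}$ be given by
$$A=\pm s\,ua',\qquad B=0,\qquad \Omega=I-(1-\varepsilon)vv',\tag{5}$$
with the sign chosen so that $A_{11}\ge0$.

**Lemma 1.** *The parameter $\theta_{s,\varepsilon}$ lies in $\Theta$, has $\det\Omega=\varepsilon$ and $\|\theta_{s,\varepsilon}\|_1\le ns\|u\|+n^2$, and satisfies*
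$$\sum_{t=1}^T\ell_t(\theta_{s,\varepsilon})\le(n-1)\log\varepsilon+\frac W{s^2}+\sum_{t=1}^T\Big\{\log\big(1+s^2\|u\|^2\|r_{t-1}\|^2\big)+(1+\|u\|)^2\|r_t\|^2\Big\}.$$

**Theorem 1 (No maximizer without a floor).** *Let $n\ge2$ and $T\ge1$, and let $(r_0,\dots,r_T)$ have any joint Lebesgue density. Almost surely, $\sup_\Theta Q_T=+\infty$ for every $\lambda\ge0$. If $T\ge n-1$, then*
$$Q_T(\theta_{1,\varepsilon})\ge\frac{n-1}{2T}\log\frac1\varepsilon-O(1)\qquad\text{as }\varepsilon\downarrow0.\tag{6}$$

The parameters $\theta_{1,\varepsilon}$ stay bounded. Hence no penalty that is bounded on bounded sets can remove this singularity.

### 4.2. The Critical Floor

The next lemma is the key to showing that the coefficient $n-1$ in (6) cannot be increased. When $B\ne0$, a near-singularity can persist over several dates. The lemma charges $\log(1/\det\Omega)$ only once for each date at which a near-singularity can be *created*.

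**Lemma 2.** *Let $\Omega\succ0$ and $\Sigma_t=\Omega+x_tx_t'+B\Sigma_{t-1}B'$ for $1\le t\le T$, with arbitrary vectors $x_t$. Let $H\ge2$, and let $\mathcal E\subset\{1,\dots,T\}$ have at most $k$ elements. Suppose that $\|B\|^2\le H$, that $\Sigma_t\preceq HI$ for $0\le t\le T$, and that $\Sigma_t\succeq H^{-1}I$ for $t\notin\mathcal E$, including $t=0$. Define*
$$\mathcal D=\{1\le t\le T:\lambda_{\min}(\Omega+BB'+x_tx_t')<H^{-8}\}.$$
*Then, with $M$ depending only on $n$ and $k$,*
$$\sum_{t\in\mathcal E}\log\det\Sigma_t\ge-|\mathcal D|\log_+\frac1{\det\Omega}-M\log H .$$

The following two propositions bound the criterion from both sides.

**Proposition 1.** *Assume Conditions 1 and 2, and fix $\eta\in(0,1)$. There are $c,M>0$ such that w.h.p., simultaneously for all $\theta\in\Theta$ and $\lambda\ge0$,*
$$\Delta_\lambda(\theta)\ge cT\psi(\theta)-\big[(n-1)g(\theta)-(1-\eta)T\log T-cU_T\big]_+-M\log T.\tag{7}$$

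**Proposition 2.** *Assume Condition 1, $0\le\lambda\le1$, and $0<C_0\le1$. Then*
$$\inf_{\Theta(C_0)}\Delta_\lambda\le-(n-1)\log(1/C_0)+T\log T+O_p(T+U_T).$$

**Theorem 2 (Critical floor).** *Assume Conditions 1 and 2, $\lambda\to0$, and $0<C_0\le\det\Omega^0$. The PQML estimator on $\Theta(C_0)$ has the following properties.*

*(i) (Sharp constant) Let $\lambda=o(T^{-1/2}\log^2T)$. The estimator is globally consistent if*
$$\limsup_{T\to\infty}\frac{\log(1/C_0)}{T\log T}<\frac1{n-1},$$
*and it collapses if the lower limit of this ratio exceeds $1/(n-1)$.*

*(ii) (Sharp order) Let $\tau_T=T\log T+U_T$. The estimator is globally consistent if $\log(1/C_0)/\tau_T\to0$, and it collapses if $\log(1/C_0)/\tau_T\to\infty$.*

In particular, every fixed floor $C_0<\det\Omega^0$ gives global consistency. Suppose, in addition, that the log-likelihood is w.h.p. strictly concave on a fixed ball around $\theta^0$. Then $Q_T$ has at most one local maximizer inside that ball. Under this extra hypothesis, the global maximizer coincides w.h.p. with any consistent local maximizer and therefore has the same zeros.

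### 4.3. An Estimator without a Floor

For a fixed $\kappa\ge0$, define
$$Q_T^\kappa(\theta)=Q_T(\theta)+\frac\kappa{2T}\log\det\Omega=Q_T(\theta)+\frac\kappa T\sum_{i=1}^n\log C_{ii}.$$

**Theorem 3 (Critical weight).** *Assume Conditions 1 and 2 and $\lambda\to0$.*

*(i) If $\kappa<n-1$, then $\sup_\Theta Q_T^\kappa=+\infty$ almost surely for every $T\ge n-1$.*

*(ii) If $\kappa\ge n-1$, then the maximizer of $Q_T^\kappa$ over all of $\Theta$ is globally consistent.*

## 5. Discussion and Concluding Remarks

A determinant floor, or a substitute for it, is needed for the global PQML estimator to exist. Under Conditions 1 and 2, it is also the only restriction needed beyond stationarity and the sign normalization. The critical floor is superexponentially small, so the results support the use of a small fixed floor. Theorem 3 offers an alternative with no floor to choose.

Theorem 1 holds in every dimension $n\ge2$. Theorems 2 and 3 are proved only for fixed $n$, Gaussian innovations, order (1,1), and a positive definite initial matrix. They complement the local theorem of Yao et al. (2024), and they neither use nor contradict it. We have not determined the behavior exactly at the threshold in Theorem 2(i), or a sharp constant when $U_T$ is at least of order $T\log T$. The critical floor for a growing number of assets also remains open.

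## Appendix A. Proofs of Lemmas, Propositions, and Theorems

### Appendix A.1. Proofs of Lemma 1 and Theorem 1

We have $a'u=0$ and $v'u=1$. Thus $A^2=0$, the map $X\mapsto AXA'$ is nilpotent, and $\theta_{s,\varepsilon}\in\Theta$. The determinant and norm statements follow from (5), since $\|C\|\le1$.

For $t\in\mathcal I$, we have $a'r_{t-1}=v'r_t=0$. Hence $\Sigma_t=\Omega$ and $\ell_t=\log\varepsilon+\|r_t\|^2$.

For $t\notin\mathcal I$, put $y=s\,a'r_{t-1}\ne0$. Then $\Sigma_t=\Omega+y^2uu'\preceq I+y^2uu'$, so $\det\Sigma_t\le1+y^2\|u\|^2$. Also $\Sigma_t\succeq FF'$, where the columns of $F$ are an orthonormal basis of $v^\perp$ followed by $yu$. Since $r_t-(v'r_t)u\in v^\perp$,
$$r_t'\Sigma_t^{-1}r_t\le\|F^{-1}r_t\|^2=\|r_t-(v'r_t)u\|^2+\frac{(v'r_t)^2}{y^2}\le(1+\|u\|)^2\|r_t\|^2+\frac{\|r_t\|^2}{y^2}.$$
Summing over $t$ proves Lemma 1.

Under a joint density, any $n$ observations are almost surely linearly independent, so Lemma 1 gives (6). If $T<n-1$, take $A=B=0$ and $\Omega$ as in (5), with $v\perp r_1,\dots,r_T$. Then $\ell_t=\log\varepsilon+\|r_t\|^2$ for every $t$, and again $Q_T\to\infty$. □

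### Appendix A.2. Proof of Lemma 2

Since $\Sigma_t\preceq H(\Omega+BB'+x_tx_t')$, we have
$$\Omega+BB'+x_tx_t'\succeq H^{-2}I\qquad(t\ge1,\ t\notin\mathcal E).\tag{A1}$$
In particular, $\mathcal D\subset\mathcal E$.

Let $\{t_0+1,\dots,t_1\}$ be a maximal run of consecutive elements of $\mathcal E$, and put $P_j=B^j(B^j)'$. We repair the recursion by adding $I$ at the dates of $\mathcal D$, one date at a time. For $t_0\le i\le t\le t_1$, let
$$\Sigma_t^{(i)}=\Sigma_t+\sum_{h\in\mathcal D,\ t_0<h\le i}P_{t-h}.$$
Then $\Sigma_t^{(t_0)}=\Sigma_t$, and
$$\Sigma_t^{(i)}=\Omega+x_tx_t'+B\Sigma_{t-1}^{(i)}B'\quad(t>i),\qquad \Sigma_t^{(t)}=\Sigma_t^{(t-1)}+\mathbf 1\{t\in\mathcal D\}I .$$

We claim that $\Sigma_t^{(t)}\succeq H^{-1-8(t-t_0)}I$. This holds at $t_0$ and at every $t\in\mathcal D$. At any other date of the run, induction gives
$$\Sigma_t^{(t)}\succeq H^{-1-8(t-1-t_0)}(\Omega+BB'+x_tx_t'),$$
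and the definition of $\mathcal D$ proves the claim. Hence $\Sigma_t^{(t)}\succeq\delta I$, where $\delta=H^{-1-8k}$.

Fix $i\in\mathcal D$ in the run, and let $t=i+j\le t_1$. Then
$$\Sigma_t^{(i)}=\Sigma_t^{(i-1)}+P_j,\qquad \Sigma_t^{(i-1)}\succeq\Omega+B^{j+1}\Sigma_{i-1}^{(i-1)}(B^{j+1})'\succeq\Omega+\delta P_{j+1}.$$
For $P\succeq0$, the ratio $\det(X+P)/\det X=\det(I+P^{1/2}X^{-1}P^{1/2})$ is nonincreasing in $X\succ0$. Moreover, $\delta P_{j+1}\preceq P_j$, because $\delta\|B\|^2\le1$. With $f_j=\log\det(\Omega+P_j)$, we obtain
$$\log\frac{\det\Sigma_t^{(i)}}{\det\Sigma_t^{(i-1)}}\le\log\frac{\det(\Omega+\delta P_{j+1}+P_j)}{\det(\Omega+\delta P_{j+1})}\le f_j-f_{j+1}+n\log\frac2\delta .$$
The sum over $j=0,\dots,t_1-i$ telescopes. Since $f_0\le n\log(H+1)$ and every $f_j\ge\log\det\Omega$, this sum is at most $\log_+(1/\det\Omega)+M\log H$.

Thus each repair increases $\sum_{t\in\mathcal E}\log\det\Sigma_t$ by at most that amount. After all $|\mathcal D|\le k$ repairs, the sum is at least $kn\log\delta$. □

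### Appendix A.3. Auxiliary Lemmas

From now on, Condition 1 holds and $T$ is large. Since $\Sigma_t^0\succeq\Omega^0$, the conditional density of $r_t$ given $\mathcal F_{t-1}$ is bounded by a constant. The same is true of $w'r_t$ for every $\mathcal F_{t-1}$-measurable unit vector $w$. In particular,
$$P(|w'r_t|\le x\mid\mathcal F_{t-1})\le Mx.\tag{A2}$$
Put $m_0=n^2+2n\ge8$.

**Lemma A1.** *The following hold w.h.p., simultaneously for all unit vectors $a$ and $v$.*

*(a) $\max_{0\le t\le T}\|r_t\|\le T$, $\ \max_{1\le t\le T}\ell_t^0\le M\log T$, and $\sum_{t=0}^T\|r_t\|^2\le MT$.*

*(b) At most $n-1$ indices $0\le t\le T$ satisfy $|a'r_t|\le T^{-m_0}$.*

*(c) $\sum_{t=0}^{T-1}\log_+\{1/(|a'r_t|+T^{-m_0})\}\le MT$.*

*(d) At least $\log T$ indices $1\le t\le T$ satisfy both $|a'r_{t-1}|\le M\log T/T$ and $|v'r_t|\ge1$.*

**Proof.** (a) Markov's inequality and a union bound give $\|r_t\|\le T$ and $\|\Sigma_t^0\|\le T^2$ for all $0\le t\le T$, w.h.p. The quadratic term of $\ell_t^0$ is $\chi^2_n$, so its maximum is at most $M\log T$ w.h.p. The last assertion follows from the ergodic theorem.

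(b) For $t_1<\dots<t_n$, the number $|\det(r_{t_1},\dots,r_{t_n})|$ is the product of the distances of each column from the span of its predecessors. By (A2), each distance is below $T^{-n-1}$ with probability at most $MT^{-n-1}$. Hence w.h.p. all these determinants are at least $T^{-n(n+1)}$. By (a), the smallest singular value of each such matrix is then at least
$$T^{-n(n+1)}(\sqrt n\,T)^{-(n-1)}>\sqrt n\,T^{-m_0}.$$
This proves (b).

(c) By (A2), $E\{\max(1,|a'r_t|^{-1/2})\mid\mathcal F_{t-1}\}$ is bounded by a constant. For fixed $a$ and large $M$, Markov's inequality therefore gives $\sum_t\log_+(1/|a'r_t|)\le MT$ with probability at least $1-e^{-T}$. Apply this on a $T^{-m_0-1}$-net of the sphere, which has polynomial size, and use (a).

(d) Choose $R$ with $P(\|\Sigma_0^0\|>R)<1/5$. By the ergodic theorem, w.h.p. at least $T/4$ even indices $t\in[2,T]$ have $\|\Sigma_{t-1}^0\|\le R$. Call this event $\mathcal A$.

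Fix $a$ and $v$, and let $h=M_1\log T/T$. For even $t$, put
$$I_t=\mathbf 1\{|a'r_{t-1}|\le h,\ |v'r_t|\ge2\},\qquad p_t=E(I_t\mid\mathcal F_{t-2}).$$
Conditional normality gives $p_t\ge ch$ when $\|\Sigma_{t-1}^0\|\le R$, with $c$ independent of $M_1$. Since $E(e^{-I_t}\mid\mathcal F_{t-2})\le e^{-p_t/2}$, the variable $\exp\sum_t(p_t/2-I_t)$ has mean at most one. Consequently,
$$P\Big(\mathcal A\cap\Big\{\sum_tI_t<\log T\Big\}\Big)\le T^{1-cM_1/8}.$$
For large $M_1$, a union bound over $T^{-2}$-nets for $a$ and $v$, together with (a), proves (d). □

For an integer $N\ge T$, let $\Theta_N=\{\theta\in\Theta:\|\theta\|\le N\}$.

**Lemma A2.** *There is a constant $m_1\ge m_0$ with the following property. Put $H=N^{m_1}$. If $\max_{0\le t\le T}\|r_t\|\le T$, then for all $\theta,\bar\theta\in\Theta_N$ and $0\le t\le T$,*
$$\|\Sigma_t(\theta)\|\le H,\qquad\|\Sigma_t(\theta)-\Sigma_t(\bar\theta)\|\le H\|\theta-\bar\theta\|.$$

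**Proof.** The matrix $B^j(B^j)'$ is dominated by the $j$th iterate of $X\mapsto AXA'+BXB'$ at $I$, which tends to zero. Thus $B$ has spectral radius less than one.

In a Schur form of $B$, the diagonal part has norm at most one and the strictly triangular part has norm at most $N$. A product of these parts vanishes if it contains $n$ strictly triangular factors. Hence
$$\|B^j\|\le\sum_{i<n}\binom ji N^i\le nN^{2n-2}\qquad(j\le T).$$
Iterating (2) now bounds $\|\Sigma_t(\theta)\|$ by a fixed power of $N$.

The difference $X_t=\Sigma_t(\theta)-\Sigma_t(\bar\theta)$ satisfies $X_0=0$ and $X_t=BX_{t-1}B'+Y_t$, where $\|Y_t\|$ is at most a fixed power of $N$ times $\|\theta-\bar\theta\|$. Iterating again gives the second bound. □

Let $q(\theta)=\max_{1\le t\le T}r_t'\Sigma_t(\theta)^{-1}r_t$. For $S,\Sigma\succ0$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\Sigma^{-1}S$, and define
$$d(S,\Sigma)=2\log\det\frac{S+\Sigma}2-\log\det S-\log\det\Sigma=\sum_{i=1}^n\log\frac{(1+\mu_i)^2}{4\mu_i}\ge0.\tag{A3}$$
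Write $d_t(\theta)=d(\Sigma_t(\theta),\Sigma_t^0)$. Sums over $t\notin\mathcal E$ are taken within $\{1,\dots,T\}$.

**Lemma A3.** *There are constants $k$ and $M$ such that the following hold w.h.p., simultaneously for all integers $N\ge T$ and all $\theta\in\Theta_N$ with $q(\theta)\le N$.*

*(a) The set $\mathcal E_0=\{1\le t\le T:\lambda_{\min}(\Sigma_t(\theta))<1/H\}$ has fewer than $k$ elements.*

*(b) For every $\mathcal E$ with $\mathcal E_0\subset\mathcal E\subset\{1,\dots,T\}$ and $|\mathcal E|\le k$, and every unit vector $v$,*
$$\sum_{t\notin\mathcal E}\{\ell_t(\theta)-\ell_t^0\}\ge\sum_{t\notin\mathcal E}d_t(\theta)-M\log N,\tag{A4}$$
$$\sum_{t\notin\mathcal E}\{\ell_t(\theta)-\ell_t^0\}\ge\sum_{t\notin\mathcal E}\Big\{\log v'\Sigma_t(\theta)v+\frac{(v'r_t)^2}{v'\Sigma_t(\theta)v}\Big\}-MT-M\log N.\tag{A5}$$

**Proof.** We work on the event of Lemma A1(a). It suffices to show that the additional failure probability for each $N$ is $O(N^{-2})$.

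(a) Take a nonrandom $H^{-2}$-net in $\Theta_N$ with at most $H^{3p}$ points. For a net point $\bar\theta$, let $w_t$ be an $\mathcal F_{t-1}$-measurable unit eigenvector for the smallest eigenvalue of $\Sigma_t(\bar\theta)$. By (A2) and $H\ge N^8$, the probability that $(w_t'r_t)^2\le3N/H$ at $k$ or more dates is at most
$$\big(MT\sqrt{N/H}\big)^k\le H^{-k/4}.$$
With $k=12p+4$, the union bound over the net is at most $1/H$.

Now let $\|\theta-\bar\theta\|\le H^{-2}$ and $t\in\mathcal E_0$. Lemma A2 gives $w_t'\Sigma_t(\theta)w_t\le3/H$. By the Cauchy–Schwarz inequality, $(w_t'r_t)^2\le3q(\theta)/H\le3N/H$. This proves (a).

(b) The Hellinger affinity of $N(0,S)$ and $N(0,\Sigma)$ is $e^{-d(S,\Sigma)/4}$. Hence, for a fixed set $\mathcal E$ and any $\mathcal F_{t-1}$-measurable matrices $S_t\succ0$,
$$E\exp\Big(-\frac14\sum_{t\notin\mathcal E}\{\ell(S_t,r_t)-\ell_t^0-d(S_t,\Sigma_t^0)\}\Big)=1.\tag{A6}$$
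The sum in (A6) is therefore below $-x$ with probability at most $e^{-x/4}$.

For $\Sigma\succ0$, put $\sigma^2=v'\Sigma v$ and $\Sigma^{[v]}=\Sigma+(1-\sigma^2)\Sigma vv'\Sigma/\sigma^4$. Under $N(0,\Sigma^{[v]})$, the variable $v'r$ is standard normal, and the law of $r$ given $v'r$ is the same as under $N(0,\Sigma)$. Therefore
$$\ell(\Sigma^{[v]},r)=\ell(\Sigma,r)-\log\sigma^2-(v'r)^2/\sigma^2+(v'r)^2.\tag{A7}$$

On $\{(2H)^{-1}I\preceq\Sigma\preceq HI\}$, the functions $\ell(\Sigma,r_t)$, $d(\Sigma,\Sigma_t^0)$, and $\ell(\Sigma^{[v]},r_t)$ are Lipschitz in $(\Sigma,v)$, with constant at most a fixed power of $H$. Take $H^{-j}$-nets in $\Theta_N$ and in the sphere, where $j$ is a large constant. By Lemma A2, moving $(\theta,v)$ to a nearby net point $(\bar\theta,\bar v)$ keeps $\Sigma_t$ in the above set for $t\notin\mathcal E$. It changes the sum over $t\notin\mathcal E$ of each of the three functions by at most one.

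The number of triples $(\bar\theta,\bar v,\mathcal E)$ is at most a fixed power of $N$. Apply (A6) to $S_t=\Sigma_t(\bar\theta)$ and to $S_t=\Sigma_t(\bar\theta)^{[\bar v]}$, with $x=M\log N$, and take a union bound. The first choice gives (A4). The second gives (A5), by (A7), $d\ge0$, and $\sum_t(v'r_t)^2\le MT$. □

**Lemma A4.** *Assume also Condition 2, and fix $k$. There is $c>0$ such that w.h.p.*
$$\sum_{t\notin\mathcal E}d_t(\theta)\ge cT\psi(\theta)\qquad\text{for all }\theta\in\Theta\text{ and all }\mathcal E\text{ with }|\mathcal E|\le k.$$

**Proof.** Regard $z_t=(1,r_tr_t',\Sigma_t^0)$ as an element of the space of triples consisting of a number and two symmetric matrices. Suppose that
$$\alpha+r_t'V_1r_t+\operatorname{tr}(V_2\Sigma_t^0)=0\quad\text{almost surely},$$
with $V_1,V_2$ symmetric. Conditioning on $\mathcal F_{t-1}$ gives $V_1=0$. Conditioning on $\mathcal F_{t-2}$ then gives $A^{0\prime}V_2A^0=0$, so $V_2=0$ and $\alpha=0$. The support of $z_t$ therefore contains a basis. By ergodicity, the sequence visits arbitrarily small neighborhoods of each element of that basis. Hence, for some fixed $m$, the vectors $z_t,\dots,z_{t+m-1}$ span the space with positive probability.

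Define the linear map $\Phi_\theta(\alpha,X,Y)=\alpha\Omega+AXA'+BYB'$. When $\Phi_\theta$ is near $\Phi_{\theta^0}$, the parameter $\theta\in\Theta$ is a smooth function of $\Phi_\theta$. Indeed, $C$ is the Cholesky factor of $\Omega$. The first column of $Ae_1e_1'A'$ is $A_{11}Ae_1$, which determines $A_{11}>0$ and $Ae_1$. The first column of $A(e_1e_j'+e_je_1')A'$ is $A_{1j}Ae_1+A_{11}Ae_j$, which determines $A_{1j}$ and then $Ae_j$. The same argument applies to $B$.

Given $\theta$ and $S_0\succ0$, put $S_{j+1}=\Phi_\theta(1,r_{t+j}r_{t+j}',S_j)$ and $x=\sum_{j=0}^md(S_j,\Sigma_{t+j}^0)$. Let
$$\xi_t=\inf\{x/\psi(\theta):\theta\in\Theta\setminus\{\theta^0\},\ S_0\succ0\}.$$
The infimum can be taken over a countable dense set, so $(\xi_t)$ is a measurable, stationary, and ergodic sequence.

We show that $\xi_t>0$ whenever $z_t,\dots,z_{t+m-1}$ span. In this argument, implied constants depend on the data in the block. By (A3), $\|S_j\|$ and $\|S_j^{-1}\|$ are $O(e^x)$. The recursion then gives
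$$\|C\|^2=O(e^x),\qquad\|B\|^2=O(e^{2x}),\qquad\|Ar_{t+j}\|^2=O(e^x)\quad(j<m).$$
The vectors $r_{t+j}$, $j<m$, span $\mathbb R^n$, so $\|\theta\|=O(e^x)$.

Suppose that $x/\psi(\theta)\to0$ along a sequence. The last bound forces $\theta$ to stay bounded, and hence $x\to0$. By (A3), $S_j-\Sigma_{t+j}^0=O(\sqrt x)$. Thus $(\Phi_\theta-\Phi_{\theta^0})z_{t+j}=O(\sqrt x)$ for $j<m$, and so $\Phi_\theta-\Phi_{\theta^0}=O(\sqrt x)$. Smoothness gives $\psi(\theta)\le\|\theta-\theta^0\|^2=O(x)$, a contradiction.

We can therefore choose $c_1>0$ with $P(\xi_1>c_1)>2c_1$. W.h.p., at least $c_1T$ blocks $\{t,\dots,t+m\}\subset\{1,\dots,T\}$ have $\xi_t>c_1$. At most $k(m+1)$ of them meet $\mathcal E$, and each date lies in at most $m+1$ blocks. Taking $S_0=\Sigma_t(\theta)$ in each remaining block and summing proves the lemma. □

### Appendix A.4. Proof of Proposition 1

We work on the events of Lemmas A1, A3, and A4, which do not involve $\lambda$. Given $\theta\in\Theta$, write $q=q(\theta)$ and $g=g(\theta)$, and set
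$$N=\lceil T+\|\theta\|+q\rceil,\qquad H=N^{m_1},\qquad x_t=Ar_{t-1}.$$
Let $\mathcal E$ consist of $\mathcal E_0$ and one date at which the maximum defining $q$ is attained. Then $|\mathcal E|\le k$, and Lemma 2 applies. Together with Lemma A1(a), it gives
$$\sum_{t\in\mathcal E}\{\ell_t(\theta)-\ell_t^0\}\ge q-|\mathcal D|g-M\log N.\tag{A8}$$
Adding (A4), we obtain
$$\Delta_\lambda(\theta)\ge q+\sum_{t\notin\mathcal E}d_t(\theta)-|\mathcal D|g-M\log N.\tag{A9}$$

*Step 1: $|\mathcal D|\le n-1$.* Suppose that $\mathcal D\ne\emptyset$. Let $v$ be a unit eigenvector for the smallest eigenvalue of $G=\Omega+BB'$, so that $v'Gv<H^{-8}$. By (A1) and eigenvalue interlacing, the other eigenvalues of $G$ are at least $H^{-2}$.

For every $t\ge1$,
$$0\le v'\Sigma_t(\theta)v-(v'x_t)^2\le Hv'Gv<H^{-7}.$$
Write $A'v=sa$, with $s\ge0$ and $\|a\|=1$. For $t\notin\mathcal E$, we have $v'\Sigma_t(\theta)v\ge1/H$, and therefore
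$$\frac1{2H}\le s^2(a'r_{t-1})^2\le v'\Sigma_t(\theta)v\le2s^2(a'r_{t-1})^2.\tag{A10}$$
Both $s$ and $|a'r_{t-1}|$ are at most $N$. Hence $s\ge1/H$, and $|a'r_{t-1}|\ge1/H$ for $t\notin\mathcal E$.

For $t\in\mathcal D$, there is a unit vector $w$ with $w'Gw+(w'x_t)^2<H^{-8}$. Its component orthogonal to $v$ has norm at most $H^{-3}$, so $|w'v|\ge1/2$. Since $\|x_t\|^2\le\|\Sigma_t(\theta)\|\le H$,
$$|v'x_t|\le2(H^{-4}+H^{-5/2})\le H^{-2}.$$
Thus $|a'r_{t-1}|\le1/H\le T^{-m_0}$ for every $t\in\mathcal D$. Lemma A1(b) gives $|\mathcal D|\le n-1$.

*Step 2: The cost of a nonempty $\mathcal D$.* We apply (A5) with the vector $v$ of Step 1. By (A10) and $|\log s|\le\log H$,
$$\sum_{t\notin\mathcal E}\log v'\Sigma_t(\theta)v\ge T\log s^2-MT-M\log N .$$
Here we used Lemma A1(c) at the dates with $|a'r_{t-1}|>T^{-m_0}$, and the bound $|a'r_{t-1}|\ge1/H$ at the at most $n-1$ other dates.

At least $\log T-k\ge\frac12\log T$ of the dates in Lemma A1(d) lie outside $\mathcal E$. By (A10),
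$$\sum_{t\notin\mathcal E}\frac{(v'r_t)^2}{v'\Sigma_t(\theta)v}\ge\frac{2V}{s^2},\qquad V=\frac{cT^2}{\log T}.$$
Also $\|\theta\|_1\ge\|A\|\ge s$. Minimization over $s$ and the arithmetic–geometric mean inequality give, respectively,
$$T\log s^2+\frac V{s^2}\ge T\log\frac VT,\qquad\frac V{s^2}+2T\lambda s\ge3(VT^2\lambda^2)^{1/3}\ge cU_T .$$
Since $\log(V/T)=\log T-O(\log\log T)$, adding (A8) yields, for large $T$,
$$\Delta_\lambda(\theta)\ge q+(1-\eta/2)T\log T+cU_T-(n-1)g-M\log N.\tag{A11}$$

*Step 3: Conclusion.* If $\mathcal D=\emptyset$, use (A9). Otherwise, average (A9) and (A11) with weights $\eta/2$ and $1-\eta/2$. In both cases, Lemma A4 gives
$$\Delta_\lambda(\theta)\ge q+cT\psi(\theta)-\big[(n-1)g-(1-\eta)T\log T-cU_T\big]_+-M\log N .$$
Finally, $\log N\le\log T+\log(1+q)+\psi(\theta)+M$. The function $q-M\log(1+q)$ is bounded below, and $M\psi(\theta)$ is absorbed by $cT\psi(\theta)$ after decreasing $c$. This proves (7). □

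### Appendix A.5. Proof of Proposition 2

We first find a block for which the construction (5) is inexpensive.

**Lemma A5.** *For every fixed $\zeta>0$ there is $M$ such that, for all large $T$, with probability at least $1-\zeta$, some block in (4) has $|a'v|\le1/2$ and $W\le MT^2/\log T$.*

**Proof.** Put
$$J=\lfloor T^{1/(2m_0+3)}\rfloor,\qquad T_1=T-J,\qquad\beta=\Big(\frac{\nu\log T}T\Big)^2,\qquad Y_t(a)=\frac{\|r_t\|^2}{(a'r_{t-1})^2},$$
where $\nu\in(0,1)$ is a constant to be chosen. Let $\mu$ be the uniform probability measure on the unit sphere. We show that the first $T_1$ dates leave enough good directions $a$, and that some block among the last $J$ dates produces one of them.

*Step 1: Three estimates.* If $P(|y|\le z)\le Kz$ for all $z>0$, then integration of the tail gives $E\min(1,x^2/y^2)\le2K|x|$. Under $\mu$, this yields
$$\int\min(1,\beta Y_t)\,d\mu\le M\sqrt\beta\,\|r_t\|/\|r_{t-1}\|.\tag{A12}$$

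Next, (1) implies
$$E(\|r_t\|^2\mid\mathcal F_{t-1})\le M(\|r_{t-1}\|^2+\operatorname{tr}\Sigma_{t-1}^0).\tag{A13}$$
Also $E(\|r_{t-1}\|^{-3/2}\mid\mathcal F_{t-2})\le M$, because $n\ge2$ and the conditional density is bounded. By Jensen's inequality, $E(\|r_t\|/\|r_{t-1}\|)^{3/2}<\infty$. Hence w.h.p.
$$\max_{1\le t\le T}\|r_t\|/\|r_{t-1}\|\le T^{3/4}.\tag{A14}$$

Finally, fix $a$, and write $y=a'r_{t-1}$ and $\Sigma=\Sigma_{t-1}^0$. Gaussian regression gives
$$E(\|r_{t-1}\|^2\mid\mathcal F_{t-2},y)\le\operatorname{tr}\Sigma+\frac{y^2\|\Sigma a\|^2}{(a'\Sigma a)^2}\le M(1+y^2)\operatorname{tr}\Sigma .$$
By (A13), a bound of the same form holds with $\|r_t\|^2$ on the left. Jensen's inequality and (A2) now give
$$E\{\min(1,\beta Y_t(a))\mid\mathcal F_{t-2}\}\le M\beta\operatorname{tr}\Sigma+M\sqrt{\beta\operatorname{tr}\Sigma}\le M\sqrt\beta\operatorname{tr}\Sigma_{t-1}^0.\tag{A15}$$

*Step 2: Many directions are good.* Define
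$$Z_t=\int e^{-\beta\sum_{i=1}^tY_i(a)}\mu(da),\qquad\pi_t(da)=Z_t^{-1}e^{-\beta\sum_{i=1}^tY_i(a)}\mu(da),$$
with $Z_0=1$ and $\pi_{-1}=\pi_0=\mu$. The sequence $Z_t$ is nonincreasing.

Suppose that (A14) holds and $Z_{t-1}\ge J^{-1/4}$. Then $\pi_{t-1}\le J^{1/4}\mu$, and (A12) gives
$$1-\frac{Z_t}{Z_{t-1}}\le\int\min(1,\beta Y_t)\,d\pi_{t-1}\le MJ^{1/4}\sqrt\beta\,T^{3/4}\le\frac12 .$$
The same bound holds at all earlier dates, so $\pi_{t-1}\le2\pi_{t-2}$. Using $-\log(1-x)\le2x$ for $0\le x\le1/2$, we get
$$\log\frac{Z_{t-1}}{Z_t}\le4X_t,\qquad X_t:=\int\min(1,\beta Y_t)\,d\pi_{t-2}.$$
Since $\pi_{t-2}$ is $\mathcal F_{t-2}$-measurable, (A15) gives $EX_t\le M\sqrt\beta$.

If (A14) holds and $Z_{T_1}<J^{-1/4}$, then summing up to the first date at which $Z_t<J^{-1/4}$ gives $16\sum_{t\le T}X_t\ge\log J$. By Markov's inequality, this has probability at most $MT\sqrt\beta/\log J\le M\nu$, with $M$ independent of $\nu$. Choose $\nu$ so that $M\nu\le\zeta/3$.

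When $Z_{T_1}\ge J^{-1/4}$, the symmetric, $\mathcal F_{T_1}$-measurable set
$$\mathcal G=\Big\{a:\ \beta\sum_{t=1}^{T_1}Y_t(a)\le\log J\Big\}$$
satisfies $\mu(\mathcal G)\ge J^{-1/4}-J^{-1}\ge J^{-1/2}$.

*Step 3: Some block produces a good direction.* Form $\lfloor J/n\rfloor$ disjoint blocks of $n$ consecutive dates in $\{T_1+1,\dots,T\}$. Call the block starting at $b$ *calm* if $\|\Sigma_b^0\|\le R$. This event belongs to $\mathcal F_{b-1}$. By Markov's inequality, for a large constant $R$, at least half of the blocks are calm with probability at least $1-\zeta/3$.

Given $\mathcal F_{b-1}$, the joint density of a calm block is at least a positive constant on the product of $n$ unit balls. Indeed, on that set all the conditional covariances lie between $\Omega^0$ and $MI$.

For $n$ independent vectors uniform on the unit ball, the event $|a'v|\le1/2$ has positive probability, since it holds near any orthogonal frame. Given this event, the line spanned by $a$ is uniform, by rotation invariance. Thus a calm block has $a\in\mathcal G$ and $|a'v|\le1/2$ with conditional probability at least $c\mu(\mathcal G)$.

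Conditioning successively at the calm blocks, we find that the probability that $\mu(\mathcal G)\ge J^{-1/2}$, at least half of the blocks are calm, and all of them fail is at most
$$(1-cJ^{-1/2})^{\lfloor J/n\rfloor/2}\to0 .$$

*Step 4: The last $J$ terms of $W$.* By stationarity, Lemma A1(a) and (b) apply to $r_{T_1},\dots,r_T$ with $J$ in place of $T$. The vector $a$ of a successful block is orthogonal to $n-1$ of these observations, so w.h.p. $|a'r_t|>J^{-m_0}$ for all the others. Hence
$$W\le\frac{\log J}\beta+J^{2m_0+3}\le\frac{T^2}{\nu^2\log T}+T.$$
The total failure probability is at most $2\zeta/3+o(1)$. □

To prove Proposition 2, take the block of Lemma A5, for which $\|u\|\le2$. In (5), set
$$\varepsilon=C_0,\qquad s^2=\min\Big\{T,\Big(\frac T{\lambda\log T}\Big)^{2/3}\Big\}\ge1,$$
with $s^2=T$ if $\lambda=0$. Lemma 1, Lemma A1(a), and the bound $\ell_t^0\ge\log\det\Omega^0$ give
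$$\Delta_\lambda(\theta_{s,C_0})\le(n-1)\log C_0+T\log s^2+\frac W{s^2}+MT\lambda s+MT .$$
Here $T\log s^2\le T\log T$, $\ W/s^2\le M(T+U_T)$, and $T\lambda s\le U_T$. Since $\zeta$ was arbitrary, the proposition follows. □

### Appendix A.6. Proofs of Theorems 2 and 3

For $t\ge1$, both $\Sigma_t(\theta^0)$ and $\Sigma_t^0$ dominate $\Omega^0$, and their difference is $(B^0)^t(\Sigma_*-\Sigma_0^0)(B^{0\prime})^t$. Therefore
$$|\ell_t(\theta^0)-\ell_t^0|\le M(1+\|r_t\|^2)\,\|(B^0)^t\|^2\,\|\Sigma_*-\Sigma_0^0\| .$$
The right-hand side is almost surely summable, so
$$\Delta_\lambda(\theta^0)=2T\lambda\|\theta^0\|_1+O_p(1)=o_p(T).\tag{A16}$$

*Consistency in Theorem 2.* Under either consistency hypothesis, we can choose $\eta$ so that the bracket in (7) vanishes on $\Theta(C_0)$ for all large $T$. Let $\mathcal B\subset\Theta$ be a closed ball of positive radius centered at $\theta^0$. By (7), w.h.p. $\Delta_\lambda\ge cT$ on $\Theta(C_0)\setminus\mathcal B$. By (A16), continuity, and compactness of $\mathcal B\cap\Theta(C_0)$, global minimizers of $\Delta_\lambda$ exist and all lie in $\mathcal B$, w.h.p.

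On $\mathcal B$, the function $g$ is bounded and $\psi(\theta)\ge c\|\theta-\theta^0\|^2$. Applying (7) with $\lambda=0$ and then adding the penalty gives
$$\Delta_\lambda(\theta)\ge cT\|\theta-\theta^0\|^2+2T\lambda\|\theta\|_1-M\log T\qquad(\theta\in\mathcal B).\tag{A17}$$
Comparing with (A16), we see that w.h.p. every global minimizer satisfies
$$c\|\widehat\theta-\theta^0\|^2\le2\sqrt p\,\lambda\|\widehat\theta-\theta^0\|+M\log T/T.$$
This implies (3).

*Collapse in Theorem 2.* In case (i), $U_T=o(T\log T)$. Thus, under either collapse hypothesis, Proposition 2 gives $\inf_{\Theta(C_0)}\Delta_\lambda\le-cT\log T$ w.h.p., for some $c>0$. Every $\theta\in\Theta(C_0)$ whose value of $Q_T$ is within one of the supremum then has
$$\Delta_\lambda(\theta)\le-cT\log T+2T.$$
For large $T$, this is compatible with (7) only if the bracket there is positive. Taking $\eta=1/n$ gives $(n-1)g(\theta)>(1-1/n)T\log T$, that is, $\det\Omega<T^{-T/n}$. □

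*Proof of Theorem 3.* Part (i) follows from (6), because
$$Q_T^\kappa(\theta_{1,\varepsilon})\ge\frac{n-1-\kappa}{2T}\log\frac1\varepsilon-O(1).$$

For part (ii), we minimize $\Delta_\lambda-\kappa\log\det\Omega$. Since $\det\Omega\le\|\theta\|^{2n}$,
$$-\kappa\log\det\Omega\ge\kappa g(\theta)-M\{1+\psi(\theta)\}.$$
The bracket in (7) is at most $(n-1)g(\theta)\le\kappa g(\theta)$. Applying (7) with $\lambda=0$ therefore gives, w.h.p. and for all $\theta\in\Theta$,
$$\Delta_\lambda(\theta)-\kappa\log\det\Omega\ge cT\psi(\theta)+2T\lambda\|\theta\|_1-M\log T .$$
This lower bound is at least a positive multiple of $T$ outside $\mathcal B$, and it has the form (A17) on $\mathcal B$. The comparison with (A16) made above gives existence of a global maximizer and the rate (3). □
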